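# A Tight Error Floor for Optimally Tuned Federated Learning with Flexible Weight Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over mobile devices becomes cheaper when each device stores the model at its own bit-width. Chen et al. proposed such a scheme, FWQ-FL. They selected bit-widths through an error floor proportional to $\sum_i\pi_i^2\delta_i$, where $\pi_i$ is the data share and $\delta_i$ the quantization resolution of device $i$. We determine, up to absolute constants, the best floor that FWQ-FL can guarantee for smooth losses with bounded stochastic gradients. Error is measured by the learning-rate-weighted mean squared gradient, and the quantization scale is fixed. A constant learning rate attains the floor, and no predetermined schedule in the usual stable range improves on it. The lower bound needs a gradient bound large enough to admit least squares on the weight range and, with several local steps, that no device own more than half of the data. The floor contains two terms governed by $B=\sum_i\pi_i^2\delta_i^2$. One is proportional to $\sqrt B$ and comes from gradient noise. The other is proportional to $B^{2/3}$ and appears with two or more local steps, even for exact gradients. At any fixed mini-batch size, these terms can exceed the previously stated floor by an unbounded factor, whatever the schedule and the number of local steps.

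## 1 Introduction

In FL, devices train a shared model on their own data and a server periodically averages the results [2]. Mobile devices differ widely in memory and battery, so it is attractive to let each one train at a different precision. The FWQ-FL algorithm of Chen et al. [1] does this with stochastic rounding (SR) [3]. Theorem 1 of [1] states that its mean squared gradient converges to a floor of at most
$$\sqrt d\,LG\sum_i\pi_i^2\delta_i, \tag{1}$$
where $d$ is the model size, $L$ the smoothness constant and $G$ the gradient bound. This expression then serves as the accuracy constraint in an energy minimization problem. The theorem uses one particular learning rate, which raises the question of how far tuning can lower the floor.

The difficulty lies in the first step of each round. An average of quantized models is generally not representable on any device, so every device rounds it again. The resulting error need not shrink with the learning rate, which favors large rates. Gradient noise and local drift favor small ones. Balancing these effects gives an upper bound.

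A matching lower bound is harder, because rounding error is not an independent additive noise. It vanishes at the quantization levels, and a small learning rate can keep the model near those levels. One must show that no schedule profits from this.

We resolve the question for FWQ-FL in the setting of Section 3. To illustrate the answer, choose units with $G=\sqrt dL=1$. With single-sample gradients of maximal variance and $H\ge2$ local steps, the best floor has order
$$\sum_i\pi_i^2\delta_i+\Big(\frac1H\sum_i\pi_i^2\cdot\sum_i\pi_i^2\delta_i^2\Big)^{1/2}+\Big(\sum_i\pi_i^2\delta_i^2\Big)^{2/3}+\Big(\sum_i\pi_i\delta_i\Big)^2 .$$
Only the first term appears in (1). This paper makes three contributions.

- We prove a convergence bound for FWQ-FL that accounts for rounding the aggregated model (Theorem 1).
- We show that its optimized floor is tight simultaneously in the data shares, resolutions, noise levels, mini-batch size, local steps and dimension (Theorem 2). The lower bound covers every horizon and every predetermined schedule with rates at most $1/(2LH)$. It requires $G\ge2\sqrt dLs$, where $s$ is the quantization scale, and $\max_i\pi_i\le1/2$ if $H\ge2$.
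- We derive the constraints that a target accuracy places on bit-widths and local work. We also show that (1) is not a valid bound in general, and that retuning the learning rate and $H$ cannot restore it.

Section 2 reviews earlier work. Sections 3 and 4 give the upper and lower bounds, Section 5 evaluates them on two device populations, and Section 6 concludes. The two theorems are proved in the appendices.

## 2 Related Work

### 2.1 FL with quantized models

Zheng et al. [4] analyzed FL with quantized uplink and downlink models, obtaining convergence when precision grows during training. Wang et al. [5] proved an upper bound with a quantization floor for convex FL in 8-bit floating point. Yoon et al. [6] observed experimentally that averaging models of different bit-widths harms the high-precision devices. These works give upper bounds or experiments, whereas we seek the best attainable floor.

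In full precision, lower bounds for federated averaging are known [7], [8]. Our Lemma 8 adapts the client-drift example of Karimireddy et al. [7] to varying learning rates.

### 2.2 Limits of low precision training

For one device, Li et al. [9] proved a floor linear in the resolution $\delta$. The closest earlier lower bound is due to Yang et al. [10]. For one device, a scalar quadratic, Gaussian gradient noise of size $\sigma$ and any constant learning rate, they showed that the limiting squared error is $\Omega(\sigma\delta)$. Their device always starts a step on its own grid, so no aggregated model is rounded.

More recently, Nikdan et al. [11] showed that training without master weights can incur an error inversely proportional to the learning rate, and proposed error compensation. Kim and Park [12] proved hitting-time and error lower bounds for single-device gradient descent with SR. Wang and Mahoney [13] derived two-sided scaling laws when features, rather than weights, are rounded. To our knowledge, no earlier lower bound captures the joint effect of aggregation, unequal resolutions and learning-rate schedules.

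## 3 FL with Flexible Weight Quantization

### 3.1 Preliminaries on weight quantization

Fix a scale $s>0$. Device $i$ has resolution $\delta_i$, where $s/\delta_i$ is a positive integer. For bit-width $q_i$, the choice in [1] is $\delta_i=s/(2^{q_i}-1)$. SR acts on each coordinate by
$$Q_i(z)=\delta_i\lfloor z/\delta_i+\xi\rfloor,\qquad \xi\sim\mathrm{Uniform}[0,1).$$
As in the convergence analysis of [1], the resolutions are constant and there is no overflow.

Let $u_i(z)$ be the distance from $z$ to $\delta_i\mathbb Z$. Then $\mathbb EQ_i(z)=z$, and
$$\psi_i(z):=\operatorname{Var}Q_i(z)=u_i(z)\big(\delta_i-u_i(z)\big),\qquad \tfrac12\delta_iu_i\le\psi_i\le\min\{\delta_iu_i,\ \delta_i^2/4\}. \tag{2}$$
The function $\psi_i$ is even, $\delta_i$-periodic and $\delta_i$-Lipschitz. Its mean over a period is $\delta_i^2/6$.

### 3.2 The FWQ-FL algorithm

There are $N$ devices with positive shares $\pi_i$ summing to one. The objective is $F=\sum_i\pi_iF_i$ on $\mathbb R^d$, where $F_i$ is the mean sample loss of device $i$. Round $k$ starts from the server model $x^k$ and computes
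$$w_i^0=x^k,\qquad w_i^{t+1}=Q_i(w_i^t-\eta_kg_i^t)\quad(0\le t<H),\qquad x^{k+1}=\sum_i\pi_iw_i^H .$$
Here $g_i^t$ is the mean of $M$ sample gradients at $w_i^t$. All samples and rounding variables are drawn independently.

A *schedule* is a deterministic sequence $\eta_0,\dots,\eta_{K-1}$ in $(0,1/(2LH)]$. This range contains the one needed by the proof in [1]. We use the standard non-convex criterion (cf. [14])
$$\mathcal E=\frac{\sum_{k<K}\eta_k\,\mathbb E\|\nabla F(x^k)\|^2}{\sum_{k<K}\eta_k}.$$
For a constant rate, this is the plain average over rounds.

### 3.3 Convergence analysis

We keep the assumptions of [1].

**Assumption 1.** Every sample loss has an $L$-Lipschitz gradient, and $F^\star=\inf F$ is finite.

**Assumption 2.** At every point, a sample gradient of device $i$ is unbiased, has second moment at most $G^2$, and has variance at most $\tau_i^2\le G^2$.

Let $\chi=1$ if $H\ge2$ and $\chi=0$ if $H=1$. Define
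$$A=\sum_i\pi_i^2\delta_i,\quad B=\sum_i\pi_i^2\delta_i^2,\quad D=\Big(\sum_i\pi_i\delta_i\Big)^2,\quad \tau=\sum_i\pi_i^2\tau_i^2,\quad v=\frac\tau M,$$
and
$$U(\eta)=L\eta v+\frac{LdB}{\eta H}+L\sum_i\pi_i^2\delta_i\min\Big\{\sqrt dG,\frac{d\delta_i}\eta\Big\}+\chi L^2\big(dD+\eta^2H^2G^2\big). \tag{3}$$

**Theorem 1.** Under Assumptions 1 and 2, FWQ-FL with a constant rate $\eta\le1/(2LH)$ satisfies
$$\mathcal E\le\frac{2(F(x^0)-F^\star)}{\eta HK}+20\,U(\eta).$$

*Proof.* See Appendix A. ∎

The four parts of (3) come from gradient noise, the first rounding in a round, the later roundings, and the bias of local gradients.

The second part is absent from [1]. That proof applies the bound $\eta\sqrt dG\delta_i$ of [9] to the rounding variance at every step. The bound requires the step to start on the device's grid, which generally fails just after aggregation.

## 4 Limits of Tuning for Energy Efficient FWQ

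We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants. Let
$$\Phi=\min_{0<\eta\le1/(2LH)}U(\eta).$$

### 4.1 A lower bound for all schedules

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Fix $N,d,H,M,L,G,s$ and $(\pi_i,\delta_i,\tau_i)_{i\le N}$. Assume $G\ge2\sqrt dLs$ and, if $H\ge2$, that $\max_i\pi_i\le1/2$. For every schedule, there are convex sample losses satisfying Assumptions 1 and 2, and an initial model with $F(x^0)-F^\star\le G^2/L$, for which
$$\mathcal E\ge c\,\Phi .$$

*Proof.* See Appendix B. ∎

Together with Theorem 1 as $K\to\infty$, this gives
$$c\,\Phi\ \le\ \inf_{\text{schedules}}\ \sup_{\text{instances}}\ \mathcal E\ \le\ 20\,\Phi,$$
where the supremum is over instances with initial gap at most $G^2/L$. The statement concerns the minimum of $U$. We do not claim that $U(\eta)$ is tight at each $\eta$.

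If $G=2\sqrt dLs$, the hard instances never leave $[-s,s]^d$. One extra coordinate, held at $s$ with zero gradient, then keeps $\|w\|_\infty=s$. Thus the same lower bound holds in dimension $d+1$ when the scale is recomputed as $\|w\|_\infty$, as in the quantizer definition of [1].

### 4.2 Closed forms

**Corollary 1.** Assume $G\ge2\sqrt dLs$. If $H=1$, then $\Phi\asymp L\sqrt{dvB}+dL^2B$. If $H\ge2$, put
$$\Psi=L\sqrt{dvB/H}+(dL^2GB)^{2/3}+dL^2D .$$
Then $\Psi\lesssim\Phi\lesssim\Psi+\sqrt dLGA$. The left bound is tight when $H=2$. The right bound is tight when $M=1$ and all $\tau_i=G$.

*Proof.* Measure lengths in units of $G/(\sqrt dL)$, rates in units of $1/L$, and gradients in units of $G$. Then $\delta_i\le1$. With $\gamma=\eta H\le1/2$, formula (3) becomes
$$\bar U(\eta)=\eta v+\frac B\gamma+a(\eta)+\chi(D+\gamma^2),\qquad a(\eta)=\sum_i\pi_i^2\delta_i\min\{1,\delta_i/\eta\}. \tag{4}$$
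Put $\Theta=\sqrt{vB/H}+B^{1-\chi/3}$. We have
$$\eta v+B/\gamma\ge2\sqrt{vB/H},\qquad B/\gamma\ge2B,\qquad B/\gamma+\gamma^2\ge B^{2/3}.$$
Hence $\bar U\gtrsim\Theta+\chi D$.

Conversely, let $\eta_*=\min\{\sqrt{B/(vH)},\,B^{\chi/3}/(2H)\}$, where the first entry is infinite if $v=0$. Then
$$\eta_*v+\frac B{\eta_*H}+\chi(\eta_*H)^2\le3\Theta. \tag{5}$$
The upper bounds follow from (5) and $a(\eta)\le\min\{A,B/\eta\}$. Finally, if $v=\sum_i\pi_i^2$, then $\eta v+a(\eta)\ge A$ term by term. ∎

### 4.3 Constraints on bit-widths and local work

Combining the two theorems with Corollary 1 gives the following.

**Corollary 2.** Under the conditions of Theorem 2, suppose some schedule guarantees $\mathcal E\le\epsilon$ on all instances with initial gap at most $G^2/L$. Then
$$MH\gtrsim\frac{dL^2\tau B}{\epsilon^2}.$$
If $H\ge2$, then also
$$B\lesssim\frac{\epsilon^{3/2}}{dL^2G},\qquad D\lesssim\frac{\epsilon}{dL^2}.$$
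For $H=2$, these three conditions, with suitable constants, are also sufficient.

The first condition is a computing cost of low precision. The product $MH$ is the number of samples that every device processes per round. If one device dominates $B$, removing one of its bits roughly quadruples this lower bound.

The second condition changes the bit allocation. Formula (1) limits $\pi_i^2\delta_i$, which suggests that halving a device's data share frees two bits. Corollary 2 limits $\pi_i\delta_i$, and this limit relaxes by only one bit.

## 5 Performance Evaluation

We evaluate Corollary 1 analytically in the units of (4), with $\pi_i=1/N$ and $N\ge2$. In the *unified* population, every resolution is $\delta$. In the *flexible* population, one device has resolution $\delta$ and the others have resolution at most $\delta/N$. "Noisy" means $M=1$ and $\tau_i=G$, and "exact" means $\tau_i=0$. All entries are orders of magnitude.

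| Floor | Unified | Flexible |
|---|---|---|
| Formula (1) | $\delta/N$ | $\delta/N^2$ |
| $\Phi$, noisy, $H=1$ | $\delta/N$ | $\delta/N^{3/2}$ |
| $\Phi$, noisy, $H\ge2$ | $\delta/N+\delta^2$ | $\delta/N^2+\delta/\sqrt{N^3H}+(\delta/N)^{4/3}$ |
| $\Phi$, exact, $H=1$ | $\delta^2/N$ | $\delta^2/N^2$ |
| $\Phi$, exact, $H=2$ | $\delta^{4/3}/N^{2/3}+\delta^2$ | $(\delta/N)^{4/3}$ |

### 5.1 Impact of device heterogeneity

For the noisy unified population with $N\le1/\delta$, formula (1) has the order of the best tuned floor.

For the flexible population with $\tau_i=G$ and any $M$, the ratio of $\Phi$ to (1) is at least a constant times
$$\sqrt{\frac N{MH}}+\chi\,(\delta N^2)^{1/3}.$$
Additional local steps reduce the first term but activate the second. For fixed $M$ and $\delta$, the ratio therefore diverges with $N$, uniformly in $H$.

In particular, take $H=M=1$ and the rate $\eta=K^{-1/2}$ prescribed in [1]. The bound in Theorem 1 of [1] tends to (1) as $K\to\infty$, uniformly over instances with bounded initial gap. Theorem 2 thus contradicts that bound for large $N$. This is a worst-case statement with unoptimized constants, and it does not dispute the experiments of [1].

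### 5.2 Impact of the mini-batch size

Large batches can also bring the floor below (1). For fixed $N$ and $H=2$, removing gradient noise improves the dependence on the resolution from $\delta$ to $\delta^{4/3}$. The exponent $4/3$ cannot be improved for any $H\ge2$. Order $\delta^2$ requires communication after every step.

## 6 Conclusion

Under the conditions of Theorem 2, we have determined the optimally tuned error floor of FWQ-FL up to absolute constants. Rounding the aggregated model introduces the quantity $\sum_i\pi_i^2\delta_i^2$, which constrains both the bit-widths and the work per round.

The lower bound is specific to FWQ-FL and the criterion $\mathcal E$. It does not cover data-dependent learning rates, error compensation, other aggregation rules, or averaging of the iterates.

## References

[1] R. Chen, L. Li, K. Xue, C. Zhang, M. Pan, and Y. Fang, "Energy efficient federated learning over heterogeneous mobile devices via joint design of weight quantization and wireless transmission," arXiv:2012.11070.

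[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] S. Gupta, A. Agrawal, K. Gopalakrishnan, and P. Narayanan, "Deep learning with limited numerical precision," ICML, 2015.

[4] S. Zheng, C. Shen, and X. Chen, "Design and analysis of uplink and downlink communications for federated learning," arXiv:2012.04057.

[5] B. Wang, A. Berg, D. A. E. Acar, and C. Zhou, "Towards federated learning with on-device training and communication in 8-bit floating point," arXiv:2407.02610.

[6] J. Yoon, G. Park, W. Jeong, and S. J. Hwang, "Bitwidth heterogeneous federated learning with progressive weight dequantization," ICML, 2022.

[7] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

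[8] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," arXiv:2111.03741.

[9] H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, "Training quantized nets: A deeper understanding," NeurIPS, 2017.

[10] G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. G. Wilson, and C. De Sa, "SWALP: Stochastic weight averaging in low-precision training," ICML, 2019.

[11] M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni, "ECO: Quantized training without full-precision master weights," arXiv:2601.22101.

[12] N. Kim and S. Park, "On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives," arXiv:2612.06845.

[13] Z. Wang and M. W. Mahoney, "Where, when, and how many bits? Scaling laws for SGD with stochastic rounding," arXiv:2610.41074.

[14] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," SIAM J. Optim., 2013.

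[15] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.

## Appendix A: Proof of Theorem 1

### A.1 Additional notation

Condition on the model $x$ at the start of a round, and let $x'$ be the next model. Put
$$\gamma=\eta H,\qquad a_i=\delta_i\min\{\sqrt dG,\,d\delta_i/\eta\},\qquad \Lambda=\chi L^2(\gamma^2G^2+dD).$$
The variance of a vector means the sum of its coordinate variances.

### A.2 Key lemma

**Lemma 1 (One round).** We have $\mathbb Ex'-x=-\gamma(\nabla F(x)+\beta)$ with $\|\beta\|^2\le8\Lambda$, and
$$\operatorname{Var}x'\le3\Big(\frac{dB}4+\gamma\sum_i\pi_i^2a_i+\gamma\eta v\Big)+24\gamma^2\Lambda .$$

*Proof.* The rounding errors $e_i^t=w_i^{t+1}-w_i^t+\eta g_i^t$ are martingale differences. By (2), $\mathbb E\|e_i^t\|^2\le d\delta_i^2/4$. For $t\ge1$, the point $w_i^t$ is on the grid, so also
$$\mathbb E\|e_i^t\|^2\le\delta_i\eta\,\mathbb E\|g_i^t\|_1\le\eta\sqrt dG\delta_i.$$
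Therefore $\sum_t\mathbb E\|e_i^t\|^2\le d\delta_i^2/4+\gamma a_i$.

Set $\rho_i=\gamma G+\sqrt d\delta_i$. Minkowski's inequality gives
$$(\mathbb E\|w_i^t-x\|^2)^{1/2}\le\gamma G+\tfrac12\sqrt d\delta_i+(\gamma G\sqrt d\delta_i)^{1/2}\le2\rho_i .$$
Let $\beta_i=H^{-1}\sum_{t<H}(\nabla F_i(w_i^t)-\nabla F_i(x))$. Then $\mathbb E\|\beta_i\|^2\le4\chi L^2\rho_i^2$, and
$$w_i^H-x+\gamma\nabla F_i(x)=\sum_te_i^t-\eta\sum_t\big(g_i^t-\nabla F_i(w_i^t)\big)-\gamma\beta_i .$$
The first two terms are centered, and the second has second moment at most $H\eta^2\tau_i^2/M$.

Take $\beta=\sum_i\pi_i\mathbb E\beta_i$. Both claims follow from independence of the devices and
$$\sum_i\pi_i^2\rho_i^2\le\Big(\sum_i\pi_i\rho_i\Big)^2\le2(\gamma^2G^2+dD).\qquad∎$$

### A.3 Main results

Write $p=\nabla F(x)$. Smoothness and $L\gamma\le1$ give
$$\begin{aligned}\mathbb EF(x')-F(x)&\le-\gamma\,p^\top(p+\beta)+\tfrac L2\big(\gamma^2\|p+\beta\|^2+\operatorname{Var}x'\big)\\&\le-\tfrac\gamma2\|p\|^2+\tfrac\gamma2\|\beta\|^2+\tfrac L2\operatorname{Var}x'.\end{aligned}$$
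By Lemma 1 and $L\gamma\le1/2$, we have $\|\beta\|^2+(L/\gamma)\operatorname{Var}x'\le20U(\eta)$. Taking expectations and summing over rounds proves the theorem. ∎

## Appendix B: Proof of Theorem 2

### B.1 Additional notation

Call a scalar loss $\varphi$ *admissible* if, on $[-1,1]$, its derivative is nondecreasing, $1$-Lipschitz and bounded in absolute value by $2$, with $\varphi'(-1)\le0\le\varphi'(1)$. Extend $\varphi'$ continuously by constants outside this interval.

Let $S=s\lfloor G/(2\sqrt dLs)\rfloor$. Then $S$ is a multiple of every $\delta_i$, and $2\sqrt dLS\le G<4\sqrt dLS$. Lift an admissible loss to
$$f(w)=LS^2\sum_{j\le d}\varphi(w_j/S).$$
The lifted loss is convex and $L$-smooth, with gradient norm at most $G$. Starting from $\pm S(1,\dots,1)$, the initial gap is at most $4dLS^2\le G^2/L$.

Now replace $\delta_i,\eta_k,\tau_i$ by $\delta_i/S,\ L\eta_k,\ \tau_i/G$. Each rescaled coordinate follows scalar FWQ-FL, and $\mathcal E$ is $dL^2S^2$ times the scalar error. A scalar gradient variance of at most the rescaled $\tau_i^2$ ensures Assumption 2. Comparing terms shows that $U$ is at most $16dL^2S^2$ times the function $\bar U$ of (4), evaluated at the rescaled parameters.

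We use the rescaled parameters from now on. Thus $1/\delta_i$ is a positive integer, $\tau_i\le1$, and $\gamma_k:=\eta_kH\le1/2$. Write
$$\Gamma=\sum_k\gamma_k,\qquad\langle z_k\rangle=\Gamma^{-1}\sum_k\gamma_kz_k,\qquad\bar\eta=\langle\eta_k\rangle,\qquad\bar\gamma=H\bar\eta .$$
Let $\mathcal E^*$ be the supremum of $\langle\mathbb EF'(x^k)^2\rangle$ over admissible instances that meet the variance bounds, and over starts $x^0=\pm1$. It suffices to prove $\mathcal E^*\gtrsim\min\bar U$.

Every instance below has a point $x^*\in[-1,1]$ with $|F'(x)|\ge|x-x^*|/4$ on $[-1,1]$. Hence
$$\mathcal E^*\ge e/16,\qquad e:=\langle\mathbb E(x^k-x^*)^2\rangle .$$
This remains true when the start or the instance is chosen at random.

Call round $k$ *typical* if $\eta_k\le2\bar\eta$ and $\mathbb E|x^k-x^*|\le2\sqrt e$. Two applications of Markov's inequality give
$$\sum_{k\text{ typical}}\gamma_k\ge\Gamma/4. \tag{6}$$

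### B.2 Key lemmas

**Lemma 2 (Accumulation of variance and bias).** For admissible losses, all iterates stay in $[-1,1]$. Within a round, each map $w\mapsto\mathbb E[w_i^H\mid w_i^t=w]$ has difference quotients in $[1-\gamma_k,1]$. Let $m_k(x)=\mathbb E[x^{k+1}\mid x^k=x]$.

(i) If $x^0$ is uniform on $\{-1,1\}$, then $e\ge\frac1{2\Gamma}\sum_k\mathbb E\operatorname{Var}(x^{k+1}\mid x^k)$.

(ii) If $x^0=1$, then $\sqrt e\ge\frac1\Gamma\sum_k(m_k(x^*)-x^*)$.

*Proof.* For a fixed mini-batch, a gradient step maps $[-1,1]$ into itself and has difference quotients in $[1-\eta_k,1]$. Rounding also preserves the interval, since $\pm1$ are levels of every device.

For any function $h$, the function $z\mapsto\mathbb Eh(Q_i(z))$ is the linear interpolant of $h$ on the grid. Interpolation preserves bounds on difference quotients. Backward induction therefore gives quotients in $[(1-\eta_k)^{H-t},1]\subset[1-\gamma_k,1]$. Averaging over devices gives the same bounds for $m_k$.

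For (i), use $\operatorname{Var}X=\frac12\mathbb E(X-\tilde X)^2$, with $\tilde X$ an independent copy. This gives $\operatorname{Var}m_k(x^k)\ge(1-2\gamma_k)\operatorname{Var}x^k$. Thus
$$\operatorname{Var}x^{k+1}-\operatorname{Var}x^k\ge\mathbb E\operatorname{Var}(x^{k+1}\mid x^k)-2\gamma_k\mathbb E(x^k-x^*)^2 .$$
Sum over $k$ and use $\operatorname{Var}x^K\le1=\operatorname{Var}x^0$.

For (ii), the function $m_k(x)-x$ is $\gamma_k$-Lipschitz, so
$$\mathbb Ex^{k+1}-\mathbb Ex^k\ge m_k(x^*)-x^*-\gamma_k\mathbb E|x^k-x^*|.$$
Sum over $k$, use $\mathbb Ex^K\le x^0$, and apply Cauchy–Schwarz. ∎

Lemmas 3, 4 and 6 use the *least-squares instance* with center $\mu\in[-1/2,1/2]$. Device $i$ has two equally likely samples, with derivatives $w-\mu\pm\tau_i/2$. Here $F'(x)=x-\mu$ and $x^*=\mu$.

**Lemma 3 (Two comparisons).** In the least-squares instance, condition on a round starting at $x$ with rate $\eta$. Its output $x'$ has mean $y=\mu+(1-\eta)^H(x-\mu)$. For every convex $V$,
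$$\mathbb EV(x')\ge\max\{\mathbb EV(y+Y),\ \mathbb EV(y+Z)\}.$$
Here $Y$ is a linear combination of independent uniform signs, with $\nu^2:=\mathbb EY^2\ge\eta^2Hv/16$, and
$$Z=\sum_i\pi_i(Q_i(y)-y),\qquad \mathbb EZ^2=W(y):=\sum_i\pi_i^2\psi_i(y).$$
In particular, $\mathcal E^*\gtrsim\bar\eta v$.

*Proof.* Unrolling the linear recursion writes $x'-y$ as
$$Y=\sum_{i}\sum_{t<H}\sum_{l\le M}\pi_i(1-\eta)^{H-1-t}\frac{\eta\tau_i}{2M}\zeta_{itl}$$
plus a linear combination of rounding errors, where the $\zeta_{itl}$ are the sample signs. The rounding errors have mean zero conditional on all these signs. Conditional Jensen gives the first comparison, and $(1-\eta)^H\ge1/2$ gives the bound on $\nu$.

For the second comparison, $w_i^H$ lies on the grid and has mean $y$. If $h$ is convex, so is its linear interpolant $\hat h$ on that grid. Hence
$$\mathbb Eh(w_i^H)=\mathbb E\hat h(w_i^H)\ge\hat h(y)=\mathbb Eh(Q_i(y)).$$
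By independence, we can apply this to one device at a time.

Finally, $\operatorname{Var}(x'\mid x)\ge\nu^2$, so Lemma 2(i) gives $e\ge\bar\eta v/32$. ∎

**Lemma 4 (Coarse devices).** For $r>0$, let $B_r=\sum_{i:\delta_i\ge r}\pi_i^2\delta_i^2$. Then $\mathcal E^*\gtrsim\min\{r^2,B_r/\bar\gamma\}$.

*Proof.* The function $\sum_{i:\delta_i\ge r}\pi_i^2\psi_i$ has mean $B_r/6$ on $[-1/2,1/2]$ and is $(B_r/r)$-Lipschitz. Choose $\mu$ where it is at least $B_r/6$. By Lemma 3,
$$\operatorname{Var}(x^{k+1}\mid x^k)\ge B_r\big(1/6-|x^k-\mu|/r\big).$$
Use the random start of Lemma 2(i). If $e>(r/24)^2$, we are done.

Otherwise, each typical round has expected conditional variance at least $B_r/12$. By (6), there are at least $\Gamma/(8\bar\gamma)$ typical rounds. Lemma 2(i) then gives $e\ge B_r/(192\bar\gamma)$. ∎

**Lemma 5 (Truncated variance).** Let $X$ be a sum of independent centered variables, each bounded in absolute value by $b>0$. If $\mathbb EX^2\le b^2$, then $\mathbb E\min\{X^2,b^2\}\ge\mathbb EX^2/16$.

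*Proof.* Expanding the fourth power gives $\mathbb EX^4\le3(\mathbb EX^2)^2+b^2\mathbb EX^2\le4b^2\mathbb EX^2$. Now take expectations in
$$8\min\{X^2,b^2\}\ge\min\{X^2,8b^2\}\ge X^2-X^4/(8b^2).\qquad∎$$

The next lemma is the main step. In the spirit of Tanaka's formula for local time, we use a convex potential with extra curvature near the quantization levels. Away from the levels, rounding raises the potential. At the levels, gradient noise raises it. One potential works for all learning rates, which is what allows arbitrary schedules.

**Lemma 6 (Interaction of noise and rounding).** $\mathcal E^*\gtrsim\sqrt{vB/H}$.

*Proof.* Assume $v>0$. Let $b=\sqrt B$ and $\omega_i=\pi_i^2\delta_i^2/B$, so that $\sum_i\omega_i=1$.

*Step 1: the potential.* Let $V_i$ be a convex function on $\mathbb R$ whose second derivative, as a measure, has an atom of mass $\delta_i$ at every point of $\delta_i\mathbb Z$, together with the density
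$$\frac{\delta_i}b\,\mathbf 1\{u_i(z)\le2b\}+\sqrt{\frac{\delta_i}{u_i(z)}}. \tag{7}$$
Its mass per period is at most $(1+4+2\sqrt2)\delta_i<8\delta_i$. Put $V=\sum_i\omega_iV_i$, and let $\kappa$ be the restriction of $V''$ to $[-1,1]$. Then $\kappa(\mathbb R)\le17$.

*Step 2: the center.* The Hardy–Littlewood inequality [15, Theorem 7.4] states that, for a finite measure $\kappa$ on $\mathbb R$, the set
$$\Big\{\mu:\ \sup_{r>0}\frac{\kappa((\mu-r,\mu+r))}{2r}>\lambda\Big\}$$
has Lebesgue measure at most $3\kappa(\mathbb R)/\lambda$. For $\lambda=102$, some $\mu\in[-1/2,1/2]$ lies outside this set. Use the least-squares instance with this center.

There is no atom at $\mu$. After subtracting an affine function, we may assume $V'(\mu)=0$. The slopes of $V$ between $\mu$ and any $x\in[-1,1]$ are then at most $204|x-\mu|$ in absolute value. In the notation of Lemma 3, the point $y$ lies between $\mu$ and $x$, and $|x-y|\le\gamma|x-\mu|$. Therefore
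$$V(x)-V(y)\le204\,\gamma(x-\mu)^2. \tag{8}$$

*Step 3: the gain in one round.* We claim that
$$\mathbb EV(x')-V(y)\ge2^{-15}b\nu. \tag{9}$$
The density (7) is at least $1$, so the left side is at least $\nu^2/2$. This settles the case $\nu>b$.

Suppose $\nu\le b$, and put $\sigma^2=\max\{\nu^2,W(y)\}$. The summands of $Y$ are bounded by $\nu$, and those of $Z$ by $\pi_i\delta_i\le b$. Also $W\le b^2/4$. Thus Lemma 5 applies to both variables.

Write $J_i=\mathbb EV_i(x')-V_i(y)\ge0$ and $u_i=u_i(y)$. If (7) is at least $\lambda$ on $[y-b,y+b]$, Taylor's formula and Lemmas 3 and 5 give
$$J_i\ge\lambda\sigma^2/32. \tag{10}$$
Lemma 5 with $\nu$ in place of $b$, together with $\min\{Y^2,\nu^2\}\le\nu|Y|$, gives $\mathbb E|Y|\ge\nu/16$. The atom at the level $z$ nearest to $y$ contributes $\frac{\delta_i}2|\cdot-z|$ to $V_i$, and the remainder of $V_i$ is convex. Hence
$$J_i\ge\tfrac12\delta_i\,(\nu/16-2u_i). \tag{11}$$

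By (2), $\sum_i\omega_iu_i/\delta_i\le2\sigma^2/b^2$. So the devices with $u_i/\delta_i>4\sigma^2/b^2$ have total $\omega$-weight at most $1/2$. Those with $\delta_i<b/2$ have total $\omega$-weight at most $\sum_i\pi_i^2/4\le1/4$. Therefore devices of total $\omega$-weight at least $1/4$ satisfy
$$u_i/\delta_i\le4\sigma^2/b^2\qquad\text{and}\qquad\delta_i\ge b/2 .$$
Each such device falls into one of three cases.

- If $u_i>b$, then $u_i(z)\le2u_i$ on $[y-b,y+b]$. Inequality (10) with $\lambda=\sqrt{\delta_i/(2u_i)}\ge b/(\sqrt8\sigma)$ gives $J_i\ge b\nu/91$.
- If $\nu/64<u_i\le b$, inequality (10) with $\lambda=\delta_i/b$ gives $J_i\ge bu_i/128\ge2^{-13}b\nu$.
- If $u_i\le\nu/64$, inequality (11) gives $J_i\ge b\nu/128$.

Summing with weights $\omega_i$ proves (9).

*Step 4: summation.* Since $\nu\ge\frac\gamma4\sqrt{v/H}$, inequalities (8) and (9) give
$$\mathbb EV(x^{k+1})-\mathbb EV(x^k)\ge\gamma_k\Big(2^{-17}\sqrt{vB/H}-204\,\mathbb E(x^k-\mu)^2\Big).$$
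Start at an endpoint of $[-1,1]$ where the convex function $V$ is largest. The left sides then sum to at most zero, so $e\gtrsim\sqrt{vB/H}$. ∎

The remaining lemmas assume $H\ge2$ and $\max_i\pi_i\le1/2$. They use one sample loss per device, so their gradients are exact.

Partition the devices into at most three groups, each of total share at most $1/2$. To do so, start from singletons and merge the two lightest groups while at least four remain.

**Lemma 7 (Rounding during local steps).** $\mathcal E^*\gtrsim a(\bar\eta)$.

*Proof.* For a group $\mathcal G$, let $a_{\mathcal G}$ be its part of the sum defining $a$ in (4). Choose $\mathcal G$ with $a_{\mathcal G}(\bar\eta)\ge a(\bar\eta)/3$, and let $p\le1/2$ be its share. Draw $\alpha$ uniformly from $[0,1/4]$, and set
$$F_i'(w)=\min\{\alpha,w+1\}\quad(i\in\mathcal G),\qquad F_i'(w)=w-\frac{p\alpha}{1-p}\quad(i\notin\mathcal G).$$
These losses are admissible, and $F'(w)=(1-p)w-p(\alpha-w-1)_+$. Hence $|F'(w)|\ge|w|/2$, and we take $x^*=0$. Use the random start of Lemma 2(i).

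Fix $\alpha$, a round starting at $x$, and $i\in\mathcal G$. Since $\mathbb Ew_i^t\ge x-1/8$ and $w_i^t\le1$,
$$\Pr(w_i^t\ge-3/4)\ge\tfrac47(x+5/8).$$
On this event, and for $t\ge1$, the next step rounds a grid point shifted by $-\eta_k\alpha$. Its conditional variance is $\psi_i(\eta_k\alpha)$.

By the slope bound of Lemma 2, the corresponding increment of the martingale $\mathbb E[w_i^H\mid w_i^t]$ has at least a quarter of this variance. Summing over the $H-1\ge H/2$ steps and over $\mathcal G$ gives
$$\operatorname{Var}(x^{k+1}\mid x^k,\alpha)\ge\frac{\gamma_k}{14}\Big(\frac58-|x^k|\Big)X_k,\qquad X_k=\frac1{\eta_k}\sum_{i\in\mathcal G}\pi_i^2\psi_i(\eta_k\alpha).$$

By (2), $X_k\le a_{\mathcal G}(\eta_k)/4$. The mean of $\psi_i$ on $[0,h]$ is at least $\delta_i\min\{h,\delta_i\}/12$: integrate directly if $h\le\delta_i$, and count full periods otherwise. Hence $\mathbb EX_k\ge a_{\mathcal G}(\eta_k)/48$.

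If $e>80^{-2}$, we are done because $a\le1$. Otherwise, a typical round has $\mathbb E|x^k|\le1/40$ and $a_{\mathcal G}(\eta_k)\ge a_{\mathcal G}(\bar\eta)/2$. Its expected conditional variance is at least
$$\frac{\gamma_k}{14}\,a_{\mathcal G}(\eta_k)\Big(\frac5{384}-\frac1{160}\Big)\gtrsim\gamma_k\,a(\bar\eta).$$
Apply Lemma 2(i) for each $\alpha$, average over $\alpha$, and use (6). ∎

**Lemma 8 (Local drift).** $\mathcal E^*\gtrsim\bar\gamma^2$.

*Proof.* The heaviest group has share $p\in[1/3,1/2]$. Give its devices $F_i'(w)=w+\frac1{4p}$, and give the others $F_i'(w)=\frac w2-\frac1{4(1-p)}$. These losses are admissible, $F'(w)=(1+p)w/2$, and $x^*=0$.

Since the derivatives are affine and rounding is unbiased,
$$m_k(0)=\frac{\eta_k}4\sum_{t<H}\big[(1-\eta_k/2)^t-(1-\eta_k)^t\big]\ge\frac{\eta_k^2}{16}\sum_{t<H}t\ge\frac{\gamma_k^2}{64}.$$
Lemma 2(ii) gives $\sqrt e\ge\bar\gamma/64$. ∎

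**Lemma 9 (Gradients taken on the grid).** $\mathcal E^*\gtrsim D$.

*Proof.* The function $h=\frac14\sum_i\pi_iu_i$ is at most $1/8$ and has mean $\sqrt D/16$ on $[-1,0]$. Choose $x^*\in[-1,0]$ with $h(x^*)\ge\sqrt D/16$. Put $\mu=x^*+2h(x^*)$ and
$$F_i'(w)=\tfrac12(w-\mu)+\tfrac14u_i(w).$$
These losses are admissible, their derivatives have slopes in $[1/4,3/4]$, and $F'(x^*)=0$.

The term $u_i$ vanishes at every local iterate except possibly $w_i^0$. With $\theta=1-\eta_k/2$, it follows that
$$m_k(x^*)-x^*=\big[2(1-\theta^H)-\eta_k\theta^{H-1}\big]h(x^*)=\eta_kh(x^*)\sum_{t=0}^{H-2}\theta^t\ge\frac{\gamma_kh(x^*)}4 .$$
Lemma 2(ii) gives $\sqrt e\ge\sqrt D/64$. ∎

### B.3 Main results

Define $\Theta$ and $\eta_*$ as in the proof of Corollary 1, using the present rescaled parameters. Since $B\le1$, we have $\eta_*\le1/(2H)$, and (5) holds.

*The case $H=1$.* For $r=\sqrt B/2$, we have $B_r\ge B-r^2=3B/4$. Lemma 4 gives $\mathcal E^*\gtrsim B$. With Lemma 6, this yields $\mathcal E^*\gtrsim\Theta$. Since $a(\eta)\le B/\eta$, inequality (5) gives
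$$\bar U(\eta_*)\le6\Theta\lesssim\mathcal E^*.$$

*The case $H\ge2$.* Put $r=B^{1/3}$. We first show that $\mathcal E^*\gtrsim r^2$.

- If $\bar\gamma\ge r$, apply Lemma 8.
- If $\bar\gamma<r$ and $B_r\ge B/2$, apply Lemma 4.
- If $\bar\gamma<r$ and $B_r<B/2$, then $a(\bar\eta)\ge\sum_{i:\delta_i<r}\pi_i^2\delta_i^2/r\ge r^2/2$, and Lemma 7 applies.

With Lemma 6, this again yields $\mathcal E^*\gtrsim\Theta$. Let $\eta=\max\{\eta_*,\bar\eta\}\le1/(2H)$. Since $a$ is nonincreasing, (5) gives
$$\bar U(\eta)\le3\Theta+\bar\eta v+a(\bar\eta)+\bar\gamma^2+D .$$
The last four terms are $\lesssim\mathcal E^*$ by Lemmas 3, 7, 8 and 9. Hence $\min\bar U\lesssim\mathcal E^*$ in both cases, which proves Theorem 2. ∎
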